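# Sparse Precision Matrix Estimation in the Local Differential Privacy Model: Nearly Quadratic in the Sparsity with One Round, Nearly Linear with Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a well-conditioned $p\times p$ precision matrix with row sparsity $s$ from $n$ users under $\epsilon$-local differential privacy, $\epsilon\le1$, in the squared spectral norm. For every $\gamma>0$, we show that every non-interactive protocol has risk $\Omega_\gamma(s^{2-\gamma}p^2/(n\epsilon^2))$. This holds for Gaussian data when $p\ge s^{11}$ and $n\epsilon^2\ge s^{10}p^2$, and for sub-Gaussian data when $p\ge s^2$ and $n\epsilon^2\ge s^6p^4$. Thresholding matches it up to $s^\gamma$ and logarithmic factors. In contrast, two rounds give risk $\tilde O(sp^2/(n\epsilon^2))$ once $n\epsilon^2\ge\tilde\Omega(s^3p^2)$. For $s\le p/2$, this is optimal among all sequential protocols up to logarithmic factors. The non-interactive lower bound combines a **Higher-Order Private Assouad Lemma** with a construction on expander graphs: a sparse random vector with positive mean whose Laplacian is symmetric on every $k$ coordinates.

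*Keywords:* Local Differential Privacy, Precision Matrix Estimation, Interactivity

## 1. Introduction

Sparse covariance matrices and sparse precision (inverse covariance) matrices are the two basic models of dependence in high dimensional data. For Gaussian data, the second describes the conditional independence graph. Without privacy, the two problems have the same minimax rate $s^2\log p/n$ in the squared spectral norm, under standard conditions [3, 4, 5]. The factor $s^2$ arises because $s$ undetectable entries in each row can add up coherently.

In the Local Differential Privacy (LDP) model, each user randomizes her own record. If the coordinates have variance of order one, then all entries of the covariance matrix can be estimated together with variance of order
$$\sigma^2:=\frac{p^2}{n\epsilon^2},$$
up to logarithms. Rescaling the data to the unit ball turns this into $1/(n\epsilon^2)$.

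Wang and Xu [2] thresholded these estimates and obtained an error quadratic in $s$. In [1] they proposed a private two-directional Assouad lemma to show that this is optimal. They asked whether such bounds extend to sequential protocols and to other matrix problems.

There is an obstacle to any quadratic lower bound. A private protocol chooses what to measure. It can observe a small random set of entries very accurately and extrapolate, which prevents errors from adding up coherently. For sparse covariance matrices this removes a factor $s$ (Remark 2). Thus the usual hard instances, which are small perturbations of the identity, are not suitable, and we are led to the following question.

**Is a quadratic dependence on the sparsity necessary for locally private precision matrix estimation, and does the answer depend on interaction?**

We answer both parts for matrices with spectrum in $[\frac12,2]$ and $\epsilon\le1$. Our contributions are as follows.

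1. We prove the non-interactive lower bound $c_\gamma s^{2-\gamma}\sigma^2$ for every $\gamma>0$, even with public randomness (Theorem 2). It holds for Gaussian data if $p\ge s^{11}$ and $n\epsilon^2\ge s^{10}p^2$, and for sub-Gaussian data if $p\ge s^2$ and $n\epsilon^2\ge s^6p^4$. One round achieves $\tilde O(s^2\sigma^2)$, so the exponent $2$ is exact.

2. We give a two-round protocol with risk $\tilde O(s\sigma^2)$ when $n\epsilon^2\ge\tilde\Omega(s^3p^2)$ (Theorem 3). We also prove the sequential lower bound $\Omega(s\sigma^2)$ when $s\le p/2$ and $n\epsilon^2\ge s^2p^2$ (Theorem 4). Where all these bounds apply, a second round gains a factor of almost $s$, and further rounds gain at most logarithms.

3. To prove the first result, we develop a **Higher-Order Private Assouad Lemma** (Theorem 1). It applies when the unknown signs are invisible on any $k$ entries of a column, so that a protocol must measure $k+1$ related entries accurately without knowing which entries are related.

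## 2. Related Work

The two-directional method, which applies Assouad's lemma across columns and compares mixtures within a column, is due to Cai and Zhou [3]. It was used for precision matrices in [4] and brought to the local model in [1]. We follow this outline, but use no statement from [1]. Step (10) there takes the $\chi^2$-divergence to be multiplicative over products, whereas it is $1+\chi^2$ that is multiplicative.

In the central model, sparse precision matrices were studied in [6] and sparse covariance matrices in [2, 7, 8]. In particular, Zhang [8] improves on thresholding by a multiscale randomized reconstruction, and our second round is in the same spirit. We know of no earlier minimax bounds for sparse precision matrices in the local model.

The lower bound methods of [9, 10] apply to sequential protocols, so they cannot give a bound that two rounds violate. Separations between interactive and non-interactive LDP go back to [11]. For estimation, [12] found a logarithmic gap for sparse means and a polynomial gap for block-sparse means.

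Our hard instances are related to moment matching [13] and bounded indistinguishability [14]. Matching moments is not enough here, since a protocol may resolve some entries almost exactly. Our protocols use CLIME [15], debiasing [16], entrywise sampling [17] and randomized telescoping sums [18]. The sequential lower bound adapts the sparse Assouad argument of [19, 10].

## 3. Preliminaries

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The Hamming distance is $H(\cdot,\cdot)$, and
$$\mathrm{off}(B)=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.$$
Throughout, $0<\epsilon\le1$, $2\le s\le p$ and $L=\ln(np)$. The symbols $\tilde O,\tilde\Omega$ hide powers of $L$. Constants $c,C>0$ may change from line to line.

### 3.1. The Statistical Model

Let $\mathcal G(s)$ be the set of symmetric $p\times p$ matrices with spectrum in $[\frac12,2]$ and at most $s$ nonzero off-diagonal entries in each row. Let $\mathcal P(s)$ be the class of centered distributions such that
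$$\mathbb Ee^{\langle a,X\rangle}\le e^{\|a\|^2}\quad\text{for all }a\in\mathbb R^p,\qquad \Omega:=(\mathbb EXX^T)^{-1}\in\mathcal G(s).$$
It contains the Gaussian class $\mathcal P_G(s)=\{\mathcal N(0,\Omega^{-1}):\Omega\in\mathcal G(s)\}$.

### 3.2. Local Differential Privacy and Private Minimax Risk

**Definition 1.** *In an $r$-round $\epsilon$-LDP protocol, $n$ users with i.i.d. records are divided in advance into at most $r$ batches. User $i$ releases one message $Z_i\sim Q_i(\cdot|X_i)$ in a standard Borel space. The kernel $Q_i$ may depend on a public random seed and on the messages of earlier batches. It satisfies $Q_i(S|x)\le e^\epsilon Q_i(S|x')$ for all $S,x,x'$.*

The case $r=1$ is the non-interactive model, and $r=n$ is the sequential model.

**Definition 2.** *The $r$-round private minimax risk of a class $\mathcal P$ is*
$$\mathcal M_n^{(r)}(\mathcal P)=\inf_{Q,\hat\Omega}\sup_{P\in\mathcal P}\mathbb E\|\hat\Omega-\Omega\|^2 .$$

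Our lower bounds are bounds on Bayes risks, so in their proofs we fix the seed. With respect to $\nu_i=Q_i(\cdot|0)$, the kernel $Q_i(\cdot|x)$ has a density $1+\psi_{i,z}(x)$ satisfying
$$1+\psi_{i,z}(x)\ge e^{-1},\qquad|\psi_{i,z}(x)|\le2\epsilon,\qquad\int\psi_{i,z}(x)\,d\nu_i(z)=0.\tag{1}$$

We use $D_{kl}\le D_{\chi^2}$, Pinsker's inequality, standard Hermite expansions [23], and the following two facts.

**Fact 1** ([20, 21]). *Fix $d\ge3$ and let the even integer $w$ tend to infinity. With probability tending to one, all nontrivial adjacency eigenvalues of a random $d$-regular graph on $w$ vertices are at most $2\sqrt{d-1}+1$ in absolute value. The probability that its girth is at least five tends to a positive limit.*

**Fact 2** (Matrix Bernstein inequality [22]). *Let $S_j$ be independent, centered, symmetric $p\times p$ matrices with $\|S_j\|\le R$ and $\|\sum_j\mathbb ES_j^2\|\le v$. Then $\mathbb P(\|\sum_jS_j\|\ge x)\le2p\exp(-x^2/(2v+2Rx/3))$.*

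## 4. Higher-Order Private Assouad Lemma

In this section we consider experiments in which the law of each message is affine in an unknown cross-covariance matrix. Section 5 reduces our problem to such an experiment.

Fix a non-interactive protocol and let $m=\lfloor p/2\rfloor$. Write $x$ for the first $m$ coordinates of a record and $x'$ for the next $m$. Let $P_0$ be either $\mathcal N(0,I_p)$ or the uniform distribution on $\{\pm1\}^p$, and set
$$\Phi_i(z)=\mathbb E_{P_0}[\psi_{i,z}(X)\,xx'^T]\in\mathbb R^{m\times m}.$$
By (1) and Bessel's inequality, $\|\Phi_i(z)\|_F\le2\epsilon$ and $\int\Phi_i\,d\nu_i=0$.

Let $V\le m$. A *placement* $\Pi=(\pi,\pi',u)$ consists of two injections $\pi,\pi':[V]\to[m]$ and signs $u\in\{\pm1\}^V$, all independent and uniform. For $Y\in\mathbb R^{V\times V}$, let $Y^\Pi\in\mathbb R^{m\times m}$ have the entry $u_aY_{aj}$ in position $(\pi(a),\pi'(j))$ and zeros elsewhere. Let $[Y]$ be $Y$ with each entry clipped to $[-\frac1{20V},\frac1{20V}]$.

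Take any probability densities $q_i^0\ge e^{-1}$ with respect to $\nu_i$. They may depend on $\Pi$ but not on $Y$. The *linear experiment* is
$$\tilde M_{\Pi,Y}=\bigotimes_{i=1}^n\big(q_i^0+\langle[Y]^\Pi,\Phi_i\rangle\big)\nu_i.\tag{2}$$
Since $\|[Y]\|_F\le\frac1{20}$, every factor is a probability density bounded below by $\frac14$.

**Definition 3.** *A random vector $g$ is $k$-wise symmetric if $(g_a)_{a\in U}$ and $(-g_a)_{a\in U}$ have the same law whenever $|U|\le k$.*

**Theorem 1** (Higher-Order Private Assouad Lemma). *Let $(g,\varrho)$ be a pair of random vectors in $\mathbb R^V$, where $g$ is $k$-wise symmetric and has at most $b$ nonzero entries. Let $(g_{jl},\varrho_{jl})$, for $j\in[V]$ and $l\in[t]$, be copies of this pair, and let $v$ be uniform on $\{\pm1\}^V$. Assume that the copies, $v$ and $\Pi$ are independent. Let $Y$ have columns*
$$Y_j=v_j\sum_{l=1}^t(g_{jl}+\varrho_{jl}),$$
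*and let $Z\sim\tilde M_{\Pi,Y}$. Then every estimator $\hat v(Z,\Pi)$ satisfies*
$$\frac{\mathbb EH(\hat v,v)}V\ge0.495-\frac C\sigma\Big(\mathbb E\Big\|\sum_{l=1}^t\varrho_{1l}\Big\|^2\Big)^{1/2}-C_{k,b}\,t\,\frac{\mathbb E\|g\|_1^{k+1}}{\sigma^{k+1}}.\tag{3}$$

We first consider a single column $j$. Fix $\Pi$ and all other columns, and write $M(y)$ for the measure (2) when $Y_j=y$. Define
$$J_{ac}=\sum_i\int(\Phi_i)_{ac}^2\,d\nu_i\quad(a,c\in[m]),\qquad I_a=J_{\pi(a)\pi'(j)}\quad(a\in[V]).$$
For a signed measure, $\|\cdot\|_1$ denotes the $L^1$ norm of its density.

**Lemma 1.** *Inside the clipping cube, for distinct $a_1,\dots,a_r$,*
$$\|\partial_{a_1}\cdots\partial_{a_r}M(y)\|_1\le2^r\sqrt{r!}\prod_{l=1}^r\sqrt{I_{a_l}}.$$

*Proof.* Let $q_i$ be the $i$-th density in (2), and let $S_{i,a}=\partial_aq_i/q_i$. Each $q_i$ is affine in $y$. Hence the derivative equals $M(y)$ multiplied by
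$$\sum_{i_1,\dots,i_r\text{ distinct}}\ \prod_{l=1}^rS_{i_l,a_l}.$$
Under $M(y)$, the variables $S_{i,a}$ are centered and independent across users, and $\sum_i\mathbb ES_{i,a}^2\le4I_a$. Terms with different sets $\{i_1,\dots,i_r\}$ are therefore orthogonal, and each set occurs $r!$ times. The second moment of the sum is thus at most $r!\prod_l4I_{a_l}$. □

**Lemma 2.** *If $g_1,\dots,g_t$ are independent copies of $g$, then*
$$\Big\|\mathbb EM\Big(\sum_lg_l\Big)-\mathbb EM\Big(-\sum_lg_l\Big)\Big\|_1\le C_{k,b}\,t\ \mathbb E\sum_{|U|=k+1}\prod_{a\in U}|g_a|\sqrt{I_a}.$$

*Proof.* We change the signs of the summands one at a time. It then suffices to compare $\mathbb EF(g)$ with $\mathbb EF(-g)$, where $F(y)=M(y_0+y)$ and $y_0$ is fixed. Let $y_W$ agree with $y$ on $W$ and vanish elsewhere. By Möbius inversion,
$$F(y)=\sum_{U\subseteq[V]}F_U(y),\qquad F_U(y)=\sum_{W\subseteq U}(-1)^{|U\setminus W|}F(y_W).$$
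The term $F_U(y)$ depends only on $y_U$, and it vanishes unless $U\subseteq\operatorname{supp}y$. If $|U|\le k$, then $\mathbb EF_U(g)=\mathbb EF_U(-g)$ by symmetry.

If $|U|>k$, choose $U'\subseteq U$ of size $k+1$. Then $F_U(y)$ is a signed sum of $2^{|U|-k-1}$ mixed differences in the coordinates of $U'$. Clipping acts on each coordinate separately and is 1-Lipschitz. So each mixed difference is an integral of the corresponding derivative of $M$ over a box in the clipping cube, with side lengths at most $|y_a|$, $a\in U'$. We apply Lemma 1 and sum over the at most $2^b$ subsets of $\operatorname{supp}g$. □

*Proof of Theorem 1.* Fix $j$, and reveal $\Pi$ and the other columns to the estimator. The probability that $\hat v_j\ne v_j$ is at least $\frac12(1-\mathbb E\,\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the two laws of $Z$ given $v_j=\pm1$.

Let $\bar J=\frac1m\sum_{a\in[m]}J_{a\pi'(j)}$. Since $\sum_{a,c}J_{ac}\le4n\epsilon^2$ and $m\ge p/3$,
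$$\mathbb EI_a=\mathbb E\bar J\le36/\sigma^2 .$$

We first remove the vectors $\varrho_{jl}$. For fixed $y,y'$,
$$D_{kl}(M(y)\|M(y'))\le4\sum_i\int\Big(\sum_a([y]_a-[y']_a)\,u_a\,(\Phi_i)_{\pi(a)\pi'(j)}\Big)^2d\nu_i .$$
Averaging over $u$ removes the cross terms, so the expectation over $\Pi$ is at most $144\|y-y'\|^2/\sigma^2$. By Pinsker's inequality and convexity, deleting $\sum_l\varrho_{jl}$ under both hypotheses costs at most the second term of (3).

Next, Markov's inequality gives $\bar J\le3600/\sigma^2$ with probability at least $0.99$ over $\pi'$. For such $\pi'$ and $|U|=k+1$, Maclaurin's inequality gives
$$\mathbb E_\pi\prod_{a\in U}\sqrt{I_a}\le\Big(\frac1m\sum_{a\in[m]}\sqrt{J_{a\pi'(j)}}\Big)^{k+1}\le(60/\sigma)^{k+1}.$$
Lemma 2 now gives the last term of (3). For the remaining $\pi'$ we bound the distance by one. Averaging over $j$ completes the proof. □

**Remark 1.** If the entries of $g$ have size $\alpha\sigma$, the last term of (3) is of order $t\alpha^{k+1}$. For large $k$, we can therefore hide $t$ signals, each almost at the noise level, however unevenly the protocol allocates its users.

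## 5. Lower Bound for Non-interactive Sparse Precision Matrix Estimation

A $k$-wise symmetric vector has mean zero, while a large spectral error requires entries that add up. We reconcile these requirements by using the difference between a matrix and its inverse. The perturbation of the precision matrix will have positive mean. The resulting perturbation of the covariance matrix will be $k$-wise symmetric, apart from a remainder of small Euclidean norm.

Fix $k\ge1$ and $d=\max\{2k+1,500\}$. In this section constants may depend on $k$. We take $s$ sufficiently large in terms of $k$, and $o(1)$ refers to $s\to\infty$.

Let $w=2\lfloor s/4\rfloor$. By Fact 1, there is a $d$-regular graph on $[w]$ with girth at least five and all nontrivial eigenvalues in $[-d/10,d/10]$. Let $\Gamma(a)$ be the set of neighbors of $a$. Let $\Lambda$ be the Laplacian of the graph, so that $(\Lambda z)_a=dz_a-\sum_{c\in\Gamma(a)}z_c$. The following lemma is the key step.

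**Lemma 3.** *There is a random vector $\delta\in\mathbb Z^w$ such that:*

1. *$\delta$ has at most $d^2+1$ nonzero entries, $\mathbb P(\delta_a\ne0)\le C/w$ for every $a$, and $\mathbb E\|\delta\|_1^{k+1}\le C$;*
2. *$\mathbb E\delta=\frac\kappa w\mathbf 1$, where $c\le\kappa\le C$;*
3. *$\Lambda\delta$ is $k$-wise symmetric.*

*Proof.* We construct a smooth periodic function $F$, a sum of local terms, such that
$$\nabla F(0)=\mathbf 1,\qquad F(\Lambda z)=0\quad\text{for all }z\in\mathbb R^w\text{ with }|\operatorname{supp}z|\le k.\tag{4}$$
The law of $\delta$ will come from its Fourier coefficients.

*Step 1: definition of $F$.* Write $\mathrm e(x)=\exp(2\pi\mathrm ix)$ and $\eta=1/(16d)$. Let $\chi:\mathbb R/\mathbb Z\to[0,1]$ be smooth and supported in $[-\eta,\eta]$, with $\chi(0)=1$. Let $\Theta:\mathbb C\to\mathbb R$ be smooth and equal to $\arg(\cdot)/2\pi$ on the half-plane $\{\operatorname{Re}\ge\frac12\}$. For $\xi\in(\mathbb R/\mathbb Z)^w$, define
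$$\zeta_a(\xi)=\sum_{c\in\Gamma(a)}\ \sum_{\substack{R\subseteq\Gamma(a)\\|R|=k+1}}\mathrm e(\xi_c)\prod_{c'\in R}\chi(\xi_{c'}-\xi_c),$$
$$F_a(\xi)=\Theta\Big(\mathrm e(\xi_a)\,\zeta_a^{\,d}\prod_{c\in\Gamma(a)}\overline{\zeta_c}\Big),\qquad F=\sum_aF_a .$$
The phase of $\zeta_a$ acts as a smooth majority vote among the neighbors of $a$.

*Step 2: proof of (4).* At $\xi=0$, each $\zeta_a$ is real and at least one. Near $0$ we can thus write $\zeta_a=|\zeta_a|\mathrm e(\theta_a)$ with small real $\theta_a$, and then $F_a=\xi_a+(\Lambda\theta)_a$. Since $\mathbf 1^T\Lambda=0$, we get $F(\xi)=\sum_a\xi_a$ near $0$.

Now let $\xi=\Lambda z$ with $|\operatorname{supp}z|\le k$. For $c\in\Gamma(a)$, we have $\xi_c=-z_a$ unless $(\{c\}\cup\Gamma(c))\setminus\{a\}$ meets $\operatorname{supp}z$. These $d$ sets are disjoint because the girth is at least five. Hence $\xi_c=-z_a$ for all but at most $k$ neighbors $c$.

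Every set $R$ therefore contains a vertex with value $-z_a$. So every nonzero term of $\zeta_a$ has $\xi_c$ within $\eta$ of $-z_a$, modulo one. Since $d-k\ge k+1$, at least one term equals $\mathrm e(-z_a)$. It follows that
$$\zeta_a=|\zeta_a|\,\mathrm e(-z_a+\theta_a),\qquad|\zeta_a|\ge1,\quad|\theta_a|\le\eta .$$
The input of $\Theta$ in $F_a$ is then $\mathrm e((\Lambda\theta)_a)$ multiplied by a real number that is at least one. As $|(\Lambda\theta)_a|\le2d\eta=\frac18$, we get $F_a=(\Lambda\theta)_a$. Summing over $a$ gives $F=0$.

*Step 3: the law of $\delta$.* Write $F(\xi)=\sum_{x\in\mathbb Z^w}\hat F(x)\mathrm e(\langle x,\xi\rangle)$, and put $\lambda(x)=-2\pi\operatorname{Im}\hat F(x)$. Since $F$ is real, $\lambda$ is odd. By (4) and the uniqueness of Fourier coefficients,
$$\sum_x\lambda(x)\,x=\mathbf 1,\qquad\sum_{x:\,(\Lambda x)_U=y}\lambda(x)=0\quad\text{for all }|U|\le k,\ y\in\mathbb Z^U.\tag{5}$$

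Each $F_a$ depends only on the $d^2+1$ coordinates within distance two of $a$. Up to the names of the variables, it is one fixed smooth function determined by $k$. Its Fourier coefficients decay faster than any polynomial. Hence $\lambda$ is supported on vectors with at most $d^2+1$ nonzero entries, and
$$\sum_x|\lambda(x)|(1+\|x\|_1)^{k+1}\le Cw,\qquad\sum_{x:\,x_a\ne0}|\lambda(x)|\le C.$$

Let $W=\sum_x|\lambda(x)|$, so $W\le Cw$. By (5) and Cauchy–Schwarz, $w=\sum_x\lambda(x)\mathbf 1^Tx\le\sqrt{W\cdot Cw}$, so $W\ge cw$.

Give $\delta$ the law $2\max\{\lambda,0\}/W$. Part 1 follows from the bounds above. The laws of $\delta$ and $-\delta$ differ by $2\lambda/W$, so (5) gives parts 2 and 3, with $\kappa=w/W$. □

Next we construct the hard instances. Assume $\sigma\le s^{-5}$, and set
$$V=w^2,\qquad t=\lfloor c_1s\rfloor,\qquad\alpha=s^{-1/k},\qquad h=\alpha\sigma,$$
where $c_1>0$ is a small constant. Divide $[V]$ into $w$ blocks, each carrying a copy of the graph. From now on, $\Lambda$ is the Laplacian of this disjoint union, and $\delta\in\mathbb Z^V$ is the vector of Lemma 3 placed in a uniformly random block. Thus $\mathbb E\delta=\kappa\mathbf 1/V$, and $\Lambda\delta$ is still $k$-wise symmetric.

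Let $A$ be the matrix that averages over each block, and define
$$T=\frac w{w+1}\Big(\frac\Lambda d+A\Big),\qquad\Sigma_0=\begin{pmatrix}T&0\\0&I_V\end{pmatrix}.$$
The matrix $T$ is block diagonal, has unit diagonal, and satisfies $\|T-I\|\le\frac18$.

Let each column $\Delta_j$ of $\Delta\in\mathbb Z^{V\times V}$ be an independent sum of $t$ independent copies of $\delta$. For uniform $v\in\{\pm1\}^V$, put
$$B=h\Delta\operatorname{diag}(v),\qquad Y=TB,\qquad\Omega^\circ=\Sigma_0^{-1}-\mathrm{off}(B).$$
When $\Omega^\circ$ is positive definite, let $D$ be the diagonal part of its inverse. Set $\Omega=D^{1/2}\Omega^\circ D^{1/2}$ and $\Sigma=\Omega^{-1}$. Then $\Sigma$ has unit diagonal.

**Lemma 4.** *There is an event $\mathcal E$, depending only on $\Delta$ and of probability at least $0.98$, on which the following hold. The matrix $\Omega$ has at most $s$ nonzero off-diagonal entries per row, $\|\Sigma-I\|\le\frac14$, and $[Y]=Y$. Moreover, with $R=\Sigma-\Sigma_0-\mathrm{off}(Y)$,*
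$$\|B\|_F^2\le Ch^2s^3,\qquad\|R\|_F+\|\Omega-\Omega^\circ\|_F\le C\|B\|_F^2 .$$

*Proof.* Each column of $B$ has at most $t(d^2+1)\le s$ nonzero entries. Each of the $Vt$ copies of $\delta$ meets a given row with probability at most $C/V$. For small $c_1$, Chernoff's bound shows that all rows of $B$ have at most $s/2$ nonzero entries, except with probability $V2^{-s/2}=o(1)$. The rows of $T^{-1}$ have at most $w\le s/2$ nonzero entries. This proves the sparsity claim.

We have $\mathbb E\|\Delta_j\|^2\le t\,\mathbb E\|\delta\|^2+t^2\kappa^2/V\le Cs$. By Markov's inequality, $\|B\|_F^2\le Ch^2s^3\le Cs^{-7}$ with probability at least $0.99$. In particular, no entry of $Y$ is clipped. The Neumann series gives
$$\|(\Omega^\circ)^{-1}-\Sigma_0-\mathrm{off}(Y)\|_F\le C\|B\|_F^2 .$$
Hence $\|D-I\|_F\le C\|B\|_F^2$, and the remaining claims follow. □

We embed the instance in dimension $p$ using a placement $\Pi$. The $a$-th of the first $V$ variables is multiplied by $u_a$ and becomes $x_{\pi(a)}$. The $j$-th of the last $V$ variables becomes $x'_{\pi'(j)}$. Covariance and precision matrices are extended by the identity. We mark embedded objects with the superscript $\Pi$. On $\mathcal E$ we have $\Omega^\Pi\in\mathcal G(s)$.

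We consider two regimes, both of which imply $\sigma\le s^{-5}$ and $V\le m$.

* **(G)** $p\ge s^{11}$ and $n\epsilon^2\ge s^{10}p^2$. Here $P_0$ is Gaussian, and the data distribution is $\mathcal N(0,\Sigma^\Pi)$.
* **(S)** $p\ge s^2$ and $n\epsilon^2\ge s^6p^4$. Here $P_0$ is uniform on the cube, and the data distribution is
$$\tfrac12\,\mathcal N\big(0,(2\Sigma_0-I+2R)^\Pi\big)+\tfrac12\,(1+2x^TY^\Pi x')P_0 .\tag{6}$$

On $\mathcal E$, we have $|2x^TY^\Pi x'|\le2V\|Y\|_F\le1$. So (6) is a probability distribution, and its covariance is $\Sigma^\Pi$. Its Gaussian component has covariance between $\frac12I$ and $2I$. Its other component is symmetric and has density at most two with respect to $P_0$, so its moment generating function is at most $2e^{\|a\|^2/2}-1\le e^{\|a\|^2}$. Thus (6) belongs to $\mathcal P(s)$.

Let $M_{\Pi,B}$ be the true law of the messages. In (2), let $q_i^0$ be the true message density when $B=0$.

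**Lemma 5.** *In either regime, for every $v$ and every $\Delta$ in $\mathcal E$,*
$$\mathbb E_\Pi D_{kl}(M_{\Pi,B}\|\tilde M_{\Pi,Y})\le C\alpha^2 .$$

*Proof.* Let $r_i$ be the difference between the true and the linear density of message $i$. The divergence is at most $4\sum_i\int r_i^2\,d\nu_i$.

In regime (S), the only error comes from the term $2R$ in (6). It changes the Gaussian component by at most $C\|R\|_F$ in total variation, so $|r_i|\le C\epsilon\|B\|_F^2$. The divergence is therefore at most
$$Cn\epsilon^2h^4s^6=C\alpha^4\frac{s^6p^4}{n\epsilon^2}\le C\alpha^2 .$$

In regime (G), let $f_S$ be the density of $\mathcal N(0,S)$ with respect to the standard Gaussian measure. On $\mathbb R^{2V}$, define
$$\rho(x,x')=f_\Sigma-f_{\Sigma_0}-x^TYx'.$$
Then $r_i(z)=\langle\psi_{i,z},\rho^\Pi\rangle_{L^2(P_0)}$. Write $\rho=\sum_U\rho_U$, where $\rho_U$ collects the Hermite terms involving exactly the variables in $U$. Decompose $\psi=\psi_{i,z}$ in the same way. By Cauchy–Schwarz,
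$$r_i(z)^2\le\Big(\sum_U(V/m)^{-|U|}\|\psi_{\Pi(U)}\|_2^2\Big)\Big(\sum_U(V/m)^{|U|}\|\rho_U\|_2^2\Big).$$
A fixed set of $\ell$ coordinates lies in the image of $\Pi$ with probability at most $(V/m)^\ell$. So the first factor has expectation at most $\|\psi\|_2^2\le4\epsilon^2$. We bound the second factor according to $|U|$.

If $|U|\le1$, then $\rho_U=0$, because all variances equal one.

For $|U|=2$ we use Mehler's formula. A pair with correlation $\beta$ has relative density $\sum_{l\ge0}\beta^l\,\mathrm{He}_l\otimes\mathrm{He}_l$, where $\mathrm{He}_l$ are the orthonormal Hermite polynomials. All our correlations are at most $\frac14$ in absolute value. For a pair $\{a,c\}$ on the same side, this gives $\|\rho_U\|_2\le C|R_{ac}|$. For a pair on opposite sides, it gives $\|\rho_U\|_2\le|R_{ac}|+C\Sigma_{ac}^2$. Hence
$$\sum_{|U|=2}\|\rho_U\|_2^2\le C\|B\|_F^4 .$$

If $|U|=\ell\ge3$, then $\rho_U$ is an orthogonal projection of $f_{\Sigma_{UU}}-f_{(\Sigma_0)_{UU}}$. For an $\ell\times\ell$ matrix $S$ with spectrum in $[\frac34,\frac54]$, a Gaussian integral gives $\|f_S\|_4\le C^\ell$. The derivative of $\log f_S$ in a direction $E$ has $L^4$ norm at most $C\ell\|E\|_F$. Integrating along a segment, we obtain
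$$\|\rho_U\|_2\le C^\ell\|(\Sigma-\Sigma_0)_{UU}\|_F .$$
The matrix $\Sigma-\Sigma_0$ has zero diagonal, and each pair lies in at most $(2V)^{\ell-2}$ sets $U$. Thus $\sum_{|U|=\ell}\|\rho_U\|_2^2\le C^\ell V^{\ell-2}\|B\|_F^2$.

Since $V^2/m=o(1)$, the sum over $\ell$ is geometric. The expected divergence is at most
$$Cn\epsilon^2\Big(\frac{V^2}{m^2}\|B\|_F^4+\frac{V^4}{m^3}\|B\|_F^2\Big)\le C\Big(\alpha^4s^{10}\sigma^2+\alpha^2\frac{s^{11}}p\Big)\le C\alpha^2 .\qquad\square$$

Combining these lemmas with Theorem 1 gives our main result.

**Theorem 2.** *For every $\gamma>0$ there is $c_\gamma>0$ such that the following hold for all $s\ge2$ and $0<\epsilon\le1$.*

*(a) If $p\ge s^{11}$ and $n\epsilon^2\ge s^{10}p^2$, then*
$$\mathcal M_n^{(1)}(\mathcal P_G(s))\ge c_\gamma\frac{s^{2-\gamma}p^2}{n\epsilon^2}.$$

*(b) If $p\ge s^2$ and $n\epsilon^2\ge s^6p^4$, then the same bound holds for $\mathcal M_n^{(1)}(\mathcal P(s))$.*

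*Proof.* Take $k=\lceil2/\gamma\rceil$. For $s$ below a constant depending on $k$, the claim follows from Theorem 4 below, whose proof is independent of this section. So let $s$ be large.

The matrix $Y=TB$ has the form required in Theorem 1, with $b=(d+1)(d^2+1)$ and
$$g=\frac w{w+1}\cdot\frac hd\Lambda\delta,\qquad\varrho=\frac w{w+1}\,hA\delta .$$
By Lemma 3, $g$ is $k$-wise symmetric, and
$$t\,\mathbb E\|g\|_1^{k+1}/\sigma^{k+1}\le Cs\alpha^{k+1}=C\alpha .$$
Since $\|A\delta\|^2=(\mathbf 1^T\delta)^2/w$, we also have
$$\mathbb E\Big\|\sum_l\varrho_{1l}\Big\|^2\le h^2\Big(\frac{Ct}w+\frac{t^2\kappa^2}V\Big)\le C\alpha^2\sigma^2 .$$
Thus every $\hat v$ satisfies $\mathbb EH(\hat v,v)/V\ge0.495-o(1)$ in the linear experiment. By Lemmas 4 and 5 and Pinsker's inequality, in the true experiment
$$\mathbb E[1_{\mathcal E}H(\hat v,v)]\ge0.4\,V.\tag{7}$$

Given an estimator $\hat\Omega$, undo the placement and let $-\hat B$ be its upper right $V\times V$ block. Set $\hat v_j=\operatorname{sign}(\mathbf 1^T\hat B_j)$. Then
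$$(h\kappa t)^2H(\hat v,v)\le\|\hat B^T\mathbf 1-h\kappa t\,v\|^2\le2V\|\hat B-B\|^2+2h^2\sum_j(\mathbf 1^T\Delta_j-\kappa t)^2 .$$
Each $\mathbf 1^T\Delta_j$ has mean $\kappa t$ and variance at most $Ct$. On $\mathcal E$, Lemma 4 gives $\|\hat B-B\|\le\|\hat\Omega-\Omega^\Pi\|+Ch^2s^3$. Together with (7), this yields
$$0.4\,(h\kappa t)^2\le4\,\mathbb E\big[1_{\mathcal E}\|\hat\Omega-\Omega^\Pi\|^2\big]+Ch^4s^6+Ch^2t .$$
The last two terms are $o(h^2s^2)$. The worst-case risk is therefore at least $ch^2s^2=cs^{2-2/k}\sigma^2$. □

## 6. Upper Bounds and the Role of Interaction

In this section all constants are universal. We first show that the exponent in Theorem 2 cannot be raised, and that a second round halves it.

**Theorem 3.** *Let $0<\epsilon\le1$ and $2\le s\le p$.*

*(a) $\mathcal M_n^{(1)}(\mathcal P(s))\le CL^3s^2p^2/(n\epsilon^2)$.*

*(b) If $n\epsilon^2\ge CL^3s^3p^2$, then $\mathcal M_n^{(2)}(\mathcal P(s))\le CL^6sp^2/(n\epsilon^2)$.*

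*Proof.* Let $\Sigma=\Omega^{-1}$. To estimate $a^T\Sigma b$ with $\|a\|,\|b\|\le3$, a user clips $\langle a,X\rangle\langle b,X\rangle$ to a value $y\in[-M,M]$, where $M=CL$. She releases $\pm M\coth(\epsilon/2)$ with probabilities $\frac12(1\pm\tanh(\epsilon/2)y/M)$. This is $\epsilon$-LDP and has conditional mean $y$.

The average of $n'$ such messages has bias at most $(np)^{-10}$, by the sub-Gaussian assumption. By Hoeffding's lemma, it is sub-Gaussian with parameter $CL/(\epsilon\sqrt{n'})$.

Below, "with high probability" means with probability $1-O((np)^{-2})$. We output $I$ if a step fails or if the final matrix has norm above $3$. The latter replacement never increases the error. Exceptional events thus add only $O(\sigma^2)$ to the risk.

*First round.* Let $\tau=C\sigma L^{3/2}$. If $s\tau$ exceeds a small constant, the estimator $I$ proves (a). Otherwise, assign $\lfloor n/(2p^2)\rfloor$ users to each entry on or above the diagonal, and obtain a symmetric estimate $\tilde\Sigma=\Sigma+E$.

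Every entry of $E$, $E\Omega$ and $\Omega E\Omega$ is a linear form in independent errors, with coefficients of Euclidean norm $O(1)$. With high probability, all these entries are at most $\tau$ in absolute value.

Following [15], let $W_j$ minimize $\|\cdot\|_1$ subject to $\|\tilde\Sigma W_j-e_j\|_\infty\le\tau$. Put $G=W-\Omega$. The column $\Omega_j$ is feasible, so
$$\|G_j\|_1\le2\sqrt{s+1}\,\|G_j\|,\qquad\tfrac12\|G_j\|^2\le G_j^T\Sigma G_j\le2\tau\|G_j\|_1+\tau\|G_j\|_1^2 .$$
As $s\tau$ is small, $\|G_j\|\le C\sqrt s\,\tau$ and $\|G_j\|_1\le1$. The debiased matrix
$$W+W^T-W^T\tilde\Sigma W=\Omega-G^T\Sigma G-W^TEW$$
is therefore within $C_1\tau$ of $\Omega$ in every entry. Set its entries of absolute value at most $C_1\tau$ to zero, and call the result $\hat\Omega_1$.

The error $D=\hat\Omega_1-\Omega$ is symmetric and supported on $\operatorname{supp}\Omega$, and $\|D\|_{\max}\le2C_1\tau$. Hence $\|D\|\le Cs\tau$, which proves (a).

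*Second round.* The columns of $\hat\Omega_1$ are now public, so users can estimate entries of
$$\hat\Omega_1-\hat\Omega_1\Sigma\hat\Omega_1=-D-D\Sigma D.\tag{8}$$
Under the assumption of (b), $\|D\Sigma D\|_{\max}\le Cs\tau^2\le\tau/\sqrt s$.

Let $K=\lceil\log_4s\rceil$ and $n_0=\lfloor n/(CLp^2)\rfloor$. For each entry $e$ on or above the diagonal, draw an independent uniform $U_e\in[0,1]$. For each $\ell\in[K]$ with $U_e\le4^{-\ell}$, estimate entry $e$ of (8) using $4^\ell n_0$ new users. An entry uses at most $6sn_0$ users, and $Kn_0$ in expectation. By Bernstein's inequality, $n/2$ users suffice with high probability.

For the analysis, imagine that these estimates are generated for all $(e,\ell)$, independently of the $U_e$. With high probability, each is within $2^{-\ell}\tau'$ of $-D_e$, where $\tau'=C\sigma L^2$. Threshold it at $2^{-\ell}\tau'$ to obtain $y_{e,\ell}$, and put $y_{e,0}=0$. Then $y_{e,\ell}=0$ outside $\operatorname{supp}\Omega$, and
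$$|y_{e,\ell}+D_e|\le2^{1-\ell}\tau'\qquad(0\le\ell\le K).$$
We output the symmetric matrix
$$(\hat\Omega_2)_e=(\hat\Omega_1)_e+\sum_{\ell=1}^K4^\ell\,1\{U_e\le4^{-\ell}\}\,(y_{e,\ell}-y_{e,\ell-1}).\tag{9}$$

Condition on the first round and on all $y_{e,\ell}$. The sum in (9) has mean $y_{e,K}$. So the conditional mean of $\hat\Omega_2$ is within $(s+1)2^{1-K}\tau'\le C\sqrt s\,\tau'$ of $\Omega$ in spectral norm.

If $\ell$ is the highest sampled level of an entry, its sum is at most $C2^\ell\tau'$ in absolute value. The sums are thus independent, bounded by $C\sqrt s\,\tau'$, and have variance at most $CK\tau'^2$. At most $s+1$ of them in each row can be nonzero. By Fact 2, $\hat\Omega_2$ is within $C\sqrt s\,\tau'L$ of its conditional mean with high probability. This proves (b). □

**Remark 2.** Suppose that $\Sigma$, rather than $\Omega$, is sparse. The correction (9) can then be applied to a thresholded estimate of $\Sigma$, and it requires only estimates of entries of $\Sigma$. These queries do not depend on the first stage. One round with public randomness therefore gives risk $\tilde O(s\sigma^2)$ for sub-Gaussian data; compare [8] in the central model. This is the obstacle mentioned in Section 1. In the ranges of Theorem 2, no comparable one-round correction exists for the precision matrix.

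Finally, we show that more rounds give no further polynomial gain.

**Theorem 4.** *If $0<\epsilon\le1$, $2\le s\le p/2$ and $n\epsilon^2\ge s^2p^2$, then for every $r$,*
$$\mathcal M_n^{(r)}(\mathcal P_G(s))\ge c\,\frac{sp^2}{n\epsilon^2}.$$

*Proof.* Let $m=\lfloor p/2\rfloor$, $\beta=s/(16m)$ and $h=c_0\sigma$, where $c_0$ is small. Then $sh\le c_0$.

*The prior.* Among matrices in $\{0,\pm1\}^{m\times m}$ with at most $s$ nonzero entries in each row and column, draw $B$ with probability proportional to $\beta^{|\operatorname{supp}B|}$. Independently, draw $\omega$ uniformly from $[\frac34,\frac54]^p$. Set
$$\Omega=\operatorname{diag}(\omega)+h\,\mathrm{off}(B)\in\mathcal G(s),$$
padding $\mathrm{off}(B)$ with zeros if $p$ is odd.

Call an entry $e$ of $B$ *free* if $B_e=0$ and its row and column each have fewer than $s$ nonzero entries. Every entry is nonzero with probability at most $2\beta$. By Markov's inequality, each entry is free with probability at least $\frac58$.

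*Neighboring instances.* Let $e$ correspond to the coordinates $a,j\in[p]$. Let $S$ be the submatrix of $\Sigma=\Omega^{-1}$ on $\{a,j\}$. Adding a symmetric $2\times2$ matrix $D$ to this block of $\Omega$ changes $\Sigma$ by
$$-\Sigma_{\cdot,\{a,j\}}\,(I+DS)^{-1}D\ \Sigma_{\{a,j\},\cdot}\ .$$
Take $D_{12}=\pm h$, and choose $D_{11},D_{22}$ so that $(I+DS)^{-1}D$ has zero diagonal. The implicit function theorem at $D=0$ gives such a choice, smooth in $(D_{12},S)$ and zero when $D_{12}=0$. So $D_{11},D_{22}$ and their derivatives in $S$ are $O(h)$. Call the resulting matrices $\Omega^{e,\pm}$. They satisfy
$$(\Omega^{e,\pm})^{-1}-\Sigma=t_{e,\pm}\,\Sigma(e_ae_j^T+e_je_a^T)\Sigma,\qquad|t_{e,\pm}|\le Ch.\tag{10}$$
The induced map on $(\omega_a,\omega_j)$ is $O(h)$-close to the identity in $C^1$. It therefore maps $[\frac78,\frac98]^2$ injectively into $[\frac34,\frac54]^2$, with Jacobian determinant at least $\frac12$.

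*Information bound.* Fix $\Omega$ and a sign. Let $E_e$ be the matrix (10) multiplied on both sides by $\Sigma^{-1/2}$. The Gram matrix $K=(\langle E_e,E_{e'}\rangle)$ has norm at most $Ch^2$.

In whitened coordinates, the likelihood ratio of the $e$-th neighbor is
$$f_e=\sum_{l\ge0}\frac{\langle E_e^{\otimes l},\mathbf H_{2l}\rangle}{2^l\,l!},$$
where $\mathbf H_{2l}$ is the Hermite tensor. We have $\|\langle T,\mathbf H_{2l}\rangle\|_2^2\le(2l)!\,\|T\|_F^2$ for every tensor $T$, and $(2l)!\le4^l(l!)^2$. With $K^{\circ l}$ denoting the entrywise power, every real vector $y$ therefore satisfies
$$\Big\|\sum_ey_e(f_e-1)\Big\|_2^2\le\sum_{l\ge1}y^TK^{\circ l}y\le\sum_{l\ge1}\|K\|^l\|y\|^2\le Ch^2\|y\|^2 .$$
By duality, $\sum_e\langle\psi,f_e-1\rangle^2\le Ch^2\epsilon^2$ whenever $|\psi|\le2\epsilon$.

Let $M$ and $M^{e,\pm}$ be the transcript laws under $\Omega$ and $\Omega^{e,\pm}$. We apply the last bound to each user, conditionally on the past. By (1) and the chain rule,
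$$\sum_eD_{kl}(M\|M^{e,\pm})\le Cn\epsilon^2h^2 .$$
Pinsker's inequality and Cauchy–Schwarz then give
$$\sum_e\|M^{e,+}-M^{e,-}\|_{TV}\le Cc_0mp\le m^2/16 .$$

*The risk.* The mean squared errors of entry $e$ under $\Omega^{e,+}$ and $\Omega^{e,-}$ sum to at least $2h^2(1-\|M^{e,+}-M^{e,-}\|_{TV})$. Filling a free entry multiplies the prior weight of $B$ by $\beta$. With probability at least $\frac5{32}$, the entry $e$ is free and $(\omega_a,\omega_j)\in[\frac78,\frac98]^2$. Changing variables in $(\omega_a,\omega_j)$ and summing over $e$, we get
$$\mathbb E\|\hat\Omega-\Omega\|_F^2\ge\beta h^2\Big(\frac{5m^2}{32}-\frac{m^2}{16}\Big)\ge c\,sp\,\sigma^2 .$$
The theorem follows from $\|\cdot\|^2\ge\|\cdot\|_F^2/p$. □

Theorems 2–4 determine the exponent of $s$ for every number of rounds.

**Corollary 1.** *Fix $0<\beta\le\frac1{11}$. Let $p\to\infty$ with $s=\lfloor p^\beta\rfloor$, $\epsilon\le1$, $n\epsilon^2\ge p^3$ and $n\le p^{O(1)}$. Then*
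$$\mathcal M_n^{(r)}(\mathcal P_G(s))=\frac{p^2}{n\epsilon^2}\times\begin{cases}s^{2+o(1)},&r=1,\\ s^{1+o(1)},&r\ge2.\end{cases}$$
*The same holds for $\mathcal P(s)$ for every fixed $0<\beta\le\frac12$, provided that $n\epsilon^2\ge p^7$.*

## 7. Conclusion and Discussion

We have determined the exponent of the sparsity in the locally private minimax risk of sparse precision matrix estimation, in the ranges of Corollary 1. It is two for non-interactive protocols and one as soon as a second round is allowed. The gap arises because the useful measurements are entries of $\hat\Omega_1\Sigma\hat\Omega_1$, which cannot be requested before $\Omega$ is approximately known.

Several problems remain open. Firstly, our constant $c_\gamma$ is not explicit, and we do not know whether the loss $s^\gamma$ can be replaced by a power of $\log s$. Secondly, the polynomial conditions on $p$ and $n$ in Theorem 2 come mainly from Lemma 5 and are not optimized. It would be interesting to prove the Gaussian bound for all $p\ge s^2$ and $n\epsilon^2\ge s^2p^2$. Thirdly, our results concern pure LDP with $\epsilon\le1$ and one message per user. Larger $\epsilon$ and fully interactive protocols are not covered.

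## References

[1] D. Wang, J. Xu, Tight lower bound of sparse covariance matrix estimation in the local differential privacy model. Preliminary version in: IJCAI, 2019.

[2] D. Wang, J. Xu, Differentially private high dimensional sparse covariance matrix estimation, arXiv:1901.06413.

[3] T. T. Cai, H. H. Zhou, Optimal rates of convergence for sparse covariance matrix estimation, Annals of Statistics 40 (2012).

[4] T. T. Cai, W. Liu, H. H. Zhou, Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation, Annals of Statistics 44 (2016).

[5] Z. Ren, T. Sun, C.-H. Zhang, H. H. Zhou, Asymptotic normality and optimalities in estimation of large Gaussian graphical models, Annals of Statistics 43 (2015).

[6] D. Wang, M. Huai, J. Xu, Differentially private sparse inverse covariance estimation, in: IEEE GlobalSIP, 2018.

[7] S. Kumar, S. Pandey, P. Sarkar, K. Tian, On the curse of dimensionality in private sparse covariance estimation and PCA, arXiv:2606.21951.

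[8] Z. Zhang, Improved private sparse covariance estimation with multiscale threshold tests, arXiv:2609.22783.

[9] J. C. Duchi, M. I. Jordan, M. J. Wainwright, Minimax optimal procedures for locally private estimation, Journal of the American Statistical Association 113 (2018).

[10] J. Duchi, R. Rogers, Lower bounds for locally private estimation via communication complexity, in: COLT, 2019.

[11] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, A. Smith, What can we learn privately?, SIAM Journal on Computing 40 (2011).

[12] J. Acharya, C. L. Canonne, Z. Sun, H. Tyagi, The role of interactivity in structured estimation, arXiv:2203.06870.

[13] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probability Theory and Related Fields 113 (1999).

[14] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson, Bounded indistinguishability and the complexity of recovering secrets, in: CRYPTO, 2016.

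[15] T. T. Cai, W. Liu, X. Luo, A constrained $\ell_1$ minimization approach to sparse precision matrix estimation, Journal of the American Statistical Association 106 (2011).

[16] J. Janková, S. van de Geer, Confidence intervals for high-dimensional inverse covariance estimation, Electronic Journal of Statistics 9 (2015).

[17] D. Achlioptas, F. McSherry, Fast computation of low-rank matrix approximations, Journal of the ACM 54 (2007).

[18] C.-H. Rhee, P. W. Glynn, Unbiased estimation with square root convergence for SDE models, Operations Research 63 (2015).

[19] E. Arias-Castro, E. J. Candès, M. A. Davenport, On the fundamental limits of adaptive sensing, IEEE Transactions on Information Theory 59 (2013).

[20] J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Memoirs of the American Mathematical Society 195 (2008).

[21] B. Bollobás, A probabilistic proof of an asymptotic formula for the number of labelled regular graphs, European Journal of Combinatorics 1 (1980).

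[22] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Foundations of Computational Mathematics 12 (2012).

[23] S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.
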